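# Fundamental Limits of Leakage in Hierarchical Secure Aggregation: One Reed–Solomon Scheme for Every Association and Every Coalition

Claude

*Autonomous unpublished manuscript*

## Abstract

In hierarchical secure aggregation (HSA), a server computes the sum of $K$ users' inputs through a layer of relays. Zhang *et al.* found the optimal rates when each user is attached to $B<K$ consecutive relays on a ring and nobody colludes. They asked about arbitrary associations and about collusion. We address both questions for uniform inputs, reliable links and honest-but-curious coalitions.

Fix how much each relay may send, and leave all other transmissions and private coins unconstrained. Let the users hold either no keys or independent zero-sum keys on arbitrary groups. For every association and every coalition of users, relays and the server, we determine the least information that a protocol can leak about any set of inputs. The converse covers nonlinear and interactive protocols. For suitably long inputs, a single one-shot linear scheme attains all these minima at once, although no node knows the association beyond its own links. The proof identifies a leak with a list of Reed–Solomon codewords close to a common word.

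We then allow arbitrarily correlated keys. For every association, and every family of coalitions that each leave at least $h$ users honest, we determine the region of individual key rates to within $1/h$ per user. For the cyclic association with relay rate $1/B$, we find the exact individual key rate, whenever security is possible, against the server together with $T_r$ relays ($1\le T_r<B$) and $T_u$ users. We also find the exact source key rate when $T_u<B$ and $K\ge B+T_r+T_u-1$.

## I. Introduction

### A. Secure Aggregation in Federated Learning

A federated learning server repeatedly adds up model updates computed by many users. Secure aggregation [1] gives it the sum while hiding the summands. The usual method is to mask the updates with keys that cancel in the sum.

### B. Information-Theoretic Secure Aggregation

The information-theoretic formulation asks how much communication and key are needed for perfect secrecy. For the star network, Zhao and Sun [2] answered this with correlated keys and with symmetric groupwise keys. Yi *et al.* [3] also accounted for key distribution. In these results, the scheme is designed for a given network and a given adversary.

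### C. Secure Aggregation in Hierarchical Networks

HSA places relays between the users and the server [4]. Zhang, Li, Wan, Sun, Ji and Caire [5] attached each of $K$ users to $B\le K-1$ consecutive relays out of $K$. Using gradient coding [6], and reusing each key on $B$ links, they showed that the relay rate and the individual key rate both fall to $1/B$. They left two general problems: arbitrary associations, and collusion among users, relays and the server.

A designer facing both problems may know neither which relays each user will reach nor who will collude. One would expect this ignorance to be costly, and protection against one coalition to come at the expense of another. We show that neither happens when relay transmissions are the constrained resource and the keys, if any, are independent zero-sum keys.

### D. Summary of Contributions

All results concern uniform inputs, reliable links and honest-but-curious coalitions.

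- **Exact leakage (Theorem 1).** For given relay rates, with no keys or with zero-sum group keys, the minimum leakage is the partition deficiency of the hypergraph formed by the honest nodes. One scheme, chosen without knowledge of the association, attains it for all coalitions and all protected sets.
- **Arbitrary correlated keys (Theorem 2).** Explicit linear inequalities describe the feasible individual key rates to within $1/h$ per user, where every coalition leaves at least $h$ users honest.
- **Collusion on the ring (Theorem 3).** At relay rate $1/B$, we give the individual key rate in closed form for $1\le T_r<B$ colluding relays and every feasible number $T_u$ of colluding users. We give the source key rate when $T_u<B$ and $K\ge B+T_r+T_u-1$.
- **List decoding (Theorem 4).** With scalar relay messages and no keys, a fixed decoding matrix works in our construction for every association that permits server security if and only if it generates an optimally list-decodable code.

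### E. Related Work

The closest works are [5], [7] and [8]. Xu *et al.* [7] study relay and user collusion on biregular associations with a trusted server. They determine when link rate $1/B$ is feasible, give a general scheme with individual key rate $1$, and prove key lower bounds that they match in special cyclic cases. Egger *et al.* [8] allow arbitrary associations and a colluding server. They use links between relays and come within a multiplicative factor of the least total communication. The works [4], [9], [10] treat collusion when each user has one relay. Plain connectivity of the honest users appears as a security criterion in [2] and [11].

We borrow several tools. The encoder is a coset code in the sense of Ozarow and Wyner [12], with a decoding identity like that of gradient coding. Its analysis uses the theorem of Brakensiek, Gopi and Makam [13] on Roth's higher-order MDS codes [14], and Lemma 3 is a dual form of their generic intersection formula. Our partition condition is weak partition connectivity, which is used for list decoding in [15]. Similar expressions occur in secret key agreement [16]. The converse uses Han's dual total correlation [17], a secrecy monotone of Cerf, Massar and Schneider [18]. To our knowledge, the link between secure aggregation and list decoding is new, as is the simultaneous optimality that it yields.

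*Paper Organization.* Sections II and III give the model and the results, and Section IV gives an example. Sections V and VI prove achievability and the converse. Section VII discusses list decoding and field size, and Section VIII concludes.

*Notation Convention.* We write $[a:b]=\{a,\dots,b\}$, $[n]=[1:n]$, $x^+=\max\{x,0\}$ and $W_{\mathcal A}=(W_v)_{v\in\mathcal A}$. Blocks of a partition are nonempty. Entropies are measured in field symbols.

## II. Problem Description

There are $K$ users, $N$ relays and a server, which has label $0$. The elements of $\mathcal V=\{0\}\cup[K]$ are the *parties*. User $k$ is linked to the relays $\mathcal B_k$. Relay $i$ is linked to the users $\mathcal U_i=\{k:i\in\mathcal B_k\}$ and to the server. There are no other links.

The inputs $W_1,\dots,W_K$ are independent and uniform on $\mathbb F_q^L$. Put $W_0=-\sum_{k=1}^K W_k$. Any $K$ of $W_0,\dots,W_K$ are independent and uniform.

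*Keys.* Every node may use private coins. Only users hold keys, and the keys are independent of the inputs and coins. Let $Z_k$ be all the key material of user $k$, and let $Z_0$ be empty. We consider two models.

- In the **zero-sum model**, there is a possibly empty list of user groups. The members of group $e$ hold vectors $Z_{k,e}\in\mathbb F_q^{L_e}$, uniform subject to summing to zero. Different groups are independent. Pairwise keys are the case of groups of size two.
- In the **dealer model** of [5], the designer chooses the joint distribution of the keys. Key $Z_k$ has $z_kL$ symbols, and all keys are functions of a source key $Z_\Sigma$ with $R_{Z_\Sigma}L$ symbols. We put $R_Z=\max_k z_k$.

*Protocols.* A protocol is a finite sequence of messages with a fixed schedule. Each message crosses a link in either direction and is a function of what its sender knows. Relay $i$ sends at most $L_i$ symbols in total, and other transmissions are unrestricted. The protocol is *correct* if the server can always compute $W_0$.

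A *two-hop scheme* is the special case used in [5]. User $k$ sends $X_{k,i}$ to each $i\in\mathcal B_k$, and then relay $i$ sends $Y_i$ to the server.

*Security model.* A coalition $C=(\mathcal T,\mathcal R)$ consists of parties $\mathcal T\subsetneq\mathcal V$ and relays $\mathcal R\subseteq[N]$. Its observation $O_C$ comprises its members' inputs, keys, coins and received messages. The honest parties are $\mathcal S=\mathcal V\setminus\mathcal T$. The leakage about a set $\mathcal Q\subseteq\mathcal S\setminus\{0\}$ is
$$\ell(C,\mathcal Q)=\frac1L\,I(W_{\mathcal Q};O_C\mid W_{\mathcal T}).$$
Thus we condition on the sum exactly when the server is in the coalition. A protocol is *secure against $C$* if $\ell(C,\mathcal S\setminus\{0\})=0$. Server security and relay security in [5] are the cases $C=(\{0\},\emptyset)$ and $C=(\emptyset,\{i\})$.

*The honest hypergraph.* We call each relay and each key group an *edge*. Edge $e$ has rate $r_e=L_e/L$ and a member set $\mathcal V_e$. For relay $i$ this set is $\mathcal U_i\cup\{0\}$, and for a key group it is the group. In the dealer model, the relays are the only edges. All rates are rational.

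The honest hypergraph of $C$ has vertex set $\mathcal S$ and the edges $e\notin\mathcal R$, restricted to $\mathcal S$. For a partition $P$ of $\mathcal S$, let $P(e)$ be the set of blocks that meet $\mathcal V_e$. Define
$$\Delta_C(P)=|P|-1-\sum_{e\notin\mathcal R}r_e\,(|P(e)|-1)^+,\tag{1}$$
$$\delta(C,\mathcal Q)=\max\{\Delta_C(P):\ \mathcal S\setminus\mathcal Q\text{ lies within one block of }P\}.\tag{2}$$
We call $\Delta_C(P)$ the *deficiency* of $P$. The one-block partition shows that $\delta\ge0$.

## III. Main Results

**Theorem 1.** *In the zero-sum model, fix any association, key groups and rates.*

1. *A correct protocol exists if and only if*
$$\sum_{i\in\mathcal B_k}r_i\ge1\quad\text{for all }k\in[K].\tag{3}$$
2. *Every correct protocol has $\ell(C,\mathcal Q)\ge\delta(C,\mathcal Q)$ for all $C$ and $\mathcal Q$.*
3. *Under (3), for a suitable $L$, there is a linear two-hop scheme with*
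$$\ell(C,\mathcal Q)=\delta(C,\mathcal Q)\quad\text{for all }C\text{ and }\mathcal Q\text{ simultaneously}.$$
*Every link of relay $i$ carries $L_i$ symbols. The length $L$ and the public matrices depend only on $q$ and the list of rates. A user needs to know only its own edges, the relays add what they receive, and the decoder is fixed.*

For the dealer model, write $z(\mathcal A)=\sum_{k\in\mathcal A\setminus\{0\}}z_k$.

**Theorem 2.** *In the dealer model, fix any association and relay rates satisfying (3). Let $\mathfrak C$ be a family of coalitions, each leaving at least $h\ge1$ users honest. Every correct protocol secure against all $C\in\mathfrak C$ satisfies*
$$z(\mathcal S\setminus\mathcal A)\ge\Delta_C(P)\quad\text{for all }C\in\mathfrak C,\text{ all partitions }P\text{ of }\mathcal S,\text{ and all }\mathcal A\in P.\tag{4}$$
*Conversely, a secure linear two-hop scheme exists if (4) holds and*
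$$z(\mathcal S)\ge\Delta_C(P)+1\quad\text{for all such }C,P.\tag{5}$$
*In particular, if $(z_k)$ satisfies (4), then $(z_k+1/h)$ is achievable.*

**Theorem 3.** *Let $N=K$ and $\mathcal B_k=[k:k+B-1]$ modulo $K$. Let $R_Z^*$ and $R_{Z_\Sigma}^*$ be the least key rates in the dealer model when every relay has rate $1/B$.*

*(a) Joint collusion. Let $1\le T_r\le\min\{B-1,K-B\}$ and $0\le T_u\le K-1-T_r$. Require security against all coalitions of at most $T_r$ relays and $T_u$ users, with or without the server. Put $m^*=\min\{B-T_r,\ K-1-T_u\}$ and*
$$\lambda=\begin{cases}T_r+\left(1-\dfrac{B-1-T_u}{m^*}\right)^+,&T_u\le B-1,\\[2mm] \min\{B,\ T_r+T_u-B+2\},&T_u\ge B-1.\end{cases}\tag{6}$$
*Then $R_Z^*=\lambda/B$. If also $T_u\le B-1$ and $K\ge B+T_r+T_u-1$, then*
$$R_{Z_\Sigma}^*=\frac{K-B+T_r(B-1)+T_u\lambda}{B}.\tag{7}$$

*(b) Separate collusion. Let $K\ge B+T+1$. Require security against the server with at most $T$ users, and against any one relay with at most $T$ users. Then*
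$$R_Z^*=\frac{\min\{B,\max\{1,T-B+2\}\}}B,\qquad\text{and for }T\le B-1,\quad R_{Z_\Sigma}^*=\frac{\max\{B,K-B\}+T}{B}.$$

*In each of (a) and (b), the stated minima are attained together by a two-hop scheme with rate $1/B$ on every link and no private coins.*

*(c) No dealer. For the coalitions of (a), with no keys and a common relay rate $r$ in place of $1/B$, a secure correct protocol exists if and only if $r(B-\lambda)\ge1$.*

These results have the following implications.

1. *Coalitions do not compete.* In the zero-sum model, take any list of coalitions, protected sets and leakage allowances. The list can be met if each entry can be met alone. The feasible rates are cut out by (3) and the linear inequalities coming from (1).

2. *The association need not be known.* Without keys, users can join, leave or change relays between aggregations with no redesign, as long as (3) holds. The scheme remains as good as any interactive protocol tailored to the network and the coalition.

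3. *Collusion on the ring has three regimes.* For $K\ge B+T_r+T_u$, colluding users do not raise $R_Z^*$ while $T_u<T_r$. Each further user adds $1/(B-T_r)$ to $\lambda$ until $T_u=B-1$. After that, each adds $1$ until $R_Z^*=1$. For $B=6$, $T_r=2$ and $K\ge16$:

| $T_u$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $6R_Z^*$ | 2 | 2 | 9/4 | 5/2 | 11/4 | 3 | 4 | 5 | 6 |

4. *Relation to earlier results.* Part (b) with $T=0$ gives the key rates of [5], although we constrain each relay and [5] constrains their average. Part (a) shows that one relay can join the server at no cost in $R_Z$. The conditions $T_r\le K-B$ and $T_r+T_u\le K-1$ are the feasibility thresholds of [7] for link rate $1/B$. The bounds $T_r/B$ and $(B+T)/B$ also appear there.

## IV. Example

Take three users and six relays, with
$$\mathcal B_1=\{1,2,3,4\},\quad \mathcal B_2=\{3,4,5,6\},\quad \mathcal B_3=\{5,6,1,2\}.$$
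Let $L=3$ and $L_i=1$, with no keys. Against the server, the partition into singletons has deficiency $2-6/3=0$, and each bipartition has deficiency $1-4/3$. By Theorem 1, server security is possible.

Give relay $i$ a point $\theta_i\in\mathbb F_7$. User $k$ picks its four messages uniformly subject to
$$\sum_{i\in\mathcal B_k}(1,\theta_i,\theta_i^2)\,X_{k,i}=W_k.$$
The relays add, and the server computes $\sum_i(1,\theta_i,\theta_i^2)Y_i=W_1+W_2+W_3$.

Suppose polynomials $f_1,f_2,f_3$ of degree at most two and a word $c$ satisfy $f_k(\theta_i)=c_i$ for $i\in\mathcal B_k$. Identifying polynomials with coefficient vectors, we get
$$\sum_ic_iY_i=\sum_k\langle f_k,W_k\rangle.$$
This reveals more than the sum unless $f_1=f_2=f_3$. Lemma 1 will show that all leaks have this form.

For $\theta=(1,6,2,5,3,4)$, the polynomials $f_1=2(x^2-1)$, $f_2=3(x^2-2)$ and $f_3=0$ qualify. Hence $Y_3+Y_4$ leaks.

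Now take $\theta=(1,2,3,4,5,6)$. The differences $f_1-f_3$, $f_2-f_1$ and $f_3-f_2$ are multiples of $x^2-3x+2$, $x^2+5$ and $x^2+3x+2$. These three are linearly independent and the differences sum to zero, so nothing leaks.

Both choices give MDS codes. Security depends on whether several codewords can be close to one word, which is a list-decoding question.

## V. General Scheme

### A. Construction

Choose $L$ so that all $L_e=r_eL$ are integers. In this section, symbols lie in an extension $\mathbb F$ of $\mathbb F_q$. Grouping $q$-ary symbols in this way preserves sums and rates.

Identify $f\in\mathbb F^L$ with a polynomial of degree less than $L$. Give the edges disjoint sets $\Theta_e\subseteq\mathbb F$ with $|\Theta_e|=L_e$. Let $\mathbf D_e$ have the columns $(1,\theta,\dots,\theta^{L-1})^T$ for $\theta\in\Theta_e$. Then $\mathbf D_e^Tf$ lists the values of $f$ on $\Theta_e$.

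User $k$ sets $X_{k,e}=Z_{k,e}$ for each of its key groups. It then draws its messages $(X_{k,i})_{i\in\mathcal B_k}$ uniformly from the solutions of
$$\sum_{e:\,k\in\mathcal V_e}\mathbf D_eX_{k,e}=W_k.\tag{8}$$
Solutions exist by (3), since any $L$ of the columns are independent. If (3) holds with equality, the solution is unique and no coins are used.

Relay $i$ sends $Y_i=\sum_{k\in\mathcal U_i}X_{k,i}$. Summing (8) over $k$ cancels the keys and gives
$$\sum_{i=1}^N\mathbf D_iY_i=\sum_{k=1}^KW_k.\tag{9}$$
So the scheme is correct.

### B. Leakage as Agreement

Call a tuple $(f_v)$ on a hypergraph *consistent* if $\mathbf D_e^Tf_u=\mathbf D_e^Tf_v$ for all members $u,v$ of each edge $e$. Constant tuples, whose entries are all equal, are consistent.

If $\mathcal Q=\mathcal S$, the server is in the coalition and the sum of $W_{\mathcal Q}$ is known. Removing one user from $\mathcal Q$ then changes neither $\ell$ nor $\delta$. We may therefore assume $\mathcal Q\ne\mathcal S$.

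**Lemma 1.** *Let the $\mathbf D_e$ be any matrices for which (8) is always solvable, and let $\mathcal Q\neq\mathcal S$. Then $L\,\ell(C,\mathcal Q)$ is the dimension of the space of consistent tuples on the honest hypergraph that vanish outside $\mathcal Q$.*

*Proof.* A uniform preimage of a uniform vector under a surjective linear map is uniform. Hence the first-hop messages are jointly uniform and independent of the keys. Put $X_{0,i}=-Y_i$. The array $(X_{v,e})$ is then uniform subject to summing to zero on each edge. By (9), equation (8) also holds for party $0$.

The observation is equivalent to the entries with $v\in\mathcal T$ or $e\in\mathcal R$. Given these, the other entries are uniform on a coset of
$$\mathcal X_C=\Big\{(x_{v,e})_{e\notin\mathcal R,\ v\in\mathcal V_e\cap\mathcal S}:\ \sum_vx_{v,e}=0\text{ for each }e\Big\}.$$
Let $\pi(x)=(\sum_e\mathbf D_ex_{v,e})_{v\in\mathcal S}$. A tuple $(f_v)$ annihilates $\pi(\mathcal X_C)$ exactly when
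$$\sum_e\sum_v\langle\mathbf D_e^Tf_v,x_{v,e}\rangle=0\quad\text{for all }x\in\mathcal X_C.$$
This says that $\mathbf D_e^Tf_v$ is constant along each honest edge. Thus
$$\pi(\mathcal X_C)^\perp=\{\text{consistent tuples}\}.\tag{10}$$

Given $O_C$, the vector $W_{\mathcal Q}$ is uniform on a coset of the projection of $\pi(\mathcal X_C)$ onto $\mathcal Q$. Its entropy is therefore $|\mathcal Q|L$ minus the stated dimension. Finally, $O_C$ determines $W_{\mathcal T}$, and $H(W_{\mathcal Q}\mid W_{\mathcal T})=|\mathcal Q|L$. ∎

### C. Choice of the Evaluation Points

An $[n,L]$ code is *LD-MDS$(p-1)$* [14] if, for every word, any $p$ distinct codewords have total Hamming distance greater than $(p-1)(n-L)$ from it. We use the following result.

**Fact** ([13, Theorem 1.5]). *For fixed $n>L\ge1$ and $p\ge2$, a Reed–Solomon $[n,L]$ code with random evaluation points in a finite field $\mathbb F$ is LD-MDS$(p-1)$ with probability at least $1-c/|\mathbb F|$. The constant $c$ depends only on $n$, $L$ and $p$.*

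The property can be restated as follows. Whenever $p$ distinct codewords and sets $\mathcal I_\theta\subseteq[p]$ are such that the codewords in $\mathcal I_\theta$ agree at coordinate $\theta$,
$$\sum_\theta(|\mathcal I_\theta|-1)^+<(p-1)L.\tag{11}$$
Indeed, for given codewords, the largest value of the left side is $(p-1)n$ minus their least total distance from a word.

**Lemma 2.** *Let $n>L$. Every large enough finite field contains a set $\Theta$ of $n$ points whose Reed–Solomon code satisfies (11) for all $p\ge2$.*

*Proof.* The Fact and a union bound give distinct points that work for all $p\le n$. Suppose (11) fails for some $p>n$, and take the least such $p$. Shrink the sets until the left side equals $(p-1)L$. Then
$$\sum_\theta|\mathcal I_\theta|\le(p-1)L+n<p(L+1),$$
so some codeword lies in at most $L$ sets. Deleting it gives a violation for $p-1$, a contradiction. ∎

Take $n=L+\sum_eL_e$ and choose the sets $\Theta_e$ inside $\Theta$. This leaves $L$ points unused. The choice depends neither on $K$ nor on the member sets.

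**Lemma 3.** *Give the edges arbitrary member sets in a finite nonempty set $\mathcal S$. The space $\Lambda$ of consistent tuples satisfies*
$$\dim\Lambda-L\le\max_Pd(P),\qquad d(P)=(|P|-1)L-\sum_eL_e(|P(e)|-1)^+,$$
*where $P$ ranges over the partitions of $\mathcal S$.*

*Proof.* We use induction on $|\mathcal S|$. The claim is clear if all consistent tuples are constant. Otherwise, choose a nonconstant one with the fewest distinct entries, say $p$. Let $P$ be its partition into level sets, and let $\Lambda_P\subseteq\Lambda$ consist of the tuples that are constant on each block. By minimality, every nonconstant element of $\Lambda_P$ has $p$ distinct entries.

Put $a=\dim\Lambda_P-L\ge1$, and fix $u,v$ in different blocks. On $\Lambda_P$, the kernel of $f\mapsto f_u-f_v$ consists exactly of the constant tuples. The image therefore has dimension $a\le L$, and contains a nonzero polynomial that vanishes at $a-1$ chosen unused points. Apply (11) to the $p$ distinct entries of a preimage:
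$$\sum_eL_e(|P(e)|-1)^++(a-1)<(p-1)L.$$
Hence $a\le d(P)$.

For $\mathcal A\in P$, let $\Lambda(\mathcal A)$ and $d_{\mathcal A}$ refer to the hypergraph restricted to $\mathcal A$. Restriction maps $\Lambda$ into $\bigoplus_{\mathcal A}\Lambda(\mathcal A)/\{\text{constants}\}$ with kernel $\Lambda_P$. By induction, there are partitions $P_{\mathcal A}$ of the blocks with
$$\dim\Lambda-L\le d(P)+\sum_{\mathcal A}d_{\mathcal A}(P_{\mathcal A}).$$
Let $P'=\bigcup_{\mathcal A}P_{\mathcal A}$. For every edge,
$$(|P'(e)|-1)^+=(|P(e)|-1)^++\sum_{\mathcal A}(|P_{\mathcal A}(e)|-1)^+,\tag{12}$$
and $|P'|-1$ splits in the same way. So the last bound equals $d(P')$. ∎

*Achievability in Theorem 1.* Merge $\mathcal S\setminus\mathcal Q$ into one vertex of the honest hypergraph. The consistent tuples that vanish at this vertex form a space of dimension $\dim\Lambda-L$. Partitions of the merged vertex set are exactly the partitions in (2). Lemmas 1 and 3 give $\ell(C,\mathcal Q)\le\delta(C,\mathcal Q)$. ∎

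### D. Scheme for the Dealer Model

Represent the dealer by an extra honest vertex $*$. Join it to user $k$ by an edge $e_k$ with $z_kL$ evaluation points, and apply Lemma 2 to the enlarged list of edges. The dealer draws the keys uniformly subject to $\sum_k\mathbf D_{e_k}Z_k=0$. User $k$ applies (8) with $X_{k,e_k}=Z_k$, so (9) still holds. Put $X_{*,e_k}=-Z_k$.

A partition of $\mathcal S\cup\{*\}$ arises from a partition $P$ of $\mathcal S$ in one of two ways:

- If $*$ joins a block $\mathcal A$, the deficiency is $\Delta_C(P)-z(\mathcal S\setminus\mathcal A)$.
- If $*$ is alone, the deficiency is $\Delta_C(P)+1-z(\mathcal S)$.

Both are nonpositive under (4) and (5). By Lemma 3 and (10), $\pi$ maps $\mathcal X_C$ onto all zero-sum tuples indexed by $\mathcal S\cup\{*\}$.

Because of the dealer's constraint, the unobserved entries are uniform on a coset of $\{x\in\mathcal X_C:\pi(x)_*=0\}$. This subspace maps onto all zero-sum tuples indexed by $\mathcal S$. So, given $O_C$, the tuple $W_{\mathcal S}$ is uniform subject to its sum, which $W_{\mathcal T}$ determines. This is security against $C$.

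Finally, (4) implies $z(\mathcal S)\ge\Delta_C(P)$. Adding $1/h$ to every $z_k$ therefore gives (5). This proves achievability in Theorem 2. ∎

### E. Scheme for the Cyclic Association

Let $\mathcal N(\mathcal A)$ be the set of relays linked to some user of $\mathcal A$. For nonempty $\mathcal A$, its size is $\sum\min\{g,B\}$, summed over the cyclic distances $g$ between consecutive elements of $\mathcal A$. Consequently,
$$\mathcal N(\mathcal A)=[K]\quad\text{or}\quad|\mathcal N(\mathcal A)|\ge|\mathcal A|+B-1.\tag{13}$$
If $\mathcal N(\mathcal A)\ne[K]$ and $B\ge2$, equality forces $\mathcal A$ to be an arc.

For a coalition containing the server, put
$$w(P)=\sum_{i\notin\mathcal R}(|P(i)|-1)^+=\sum_{\mathcal A\in P}|\mathcal N(\mathcal A)\setminus\mathcal R|-|\mathcal N(\mathcal S)\setminus\mathcal R|,\tag{14}$$
where $i$ runs over relays. The next lemma is proved in Appendix A.

**Lemma 4.** *Let the coalition consist of the server, $a\le B-1$ relays and $t$ users. Put $b=B-a$ and $m=|P|-1$. Then $w(P)\ge mb-(m+t-B+1)^+$. If $a\ge1$, then also $w(P)\ge mb-(b+t-B+1)^+$.*

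**Parts (a) and (c).** We claim that, for $a\le T_r$ and $t\le T_u$,
$$w(P)\ge m(B-\lambda).\tag{15}$$
Assume $m\ge1$. Since $w(P)\ge0$, we may ignore the cap $B$ in (6). The first bound of Lemma 4 gives
$$B-w(P)/m\le a+\max\{1,t-B+2\}.\tag{16}$$
This proves (15) if $T_u\ge B-1$ or $a<T_r$.

Otherwise $a=T_r$ and $t\le T_u<B-1$. Put $\mu=\min\{m,b\}$, so that $\mu\le\min\{b,K-1-t\}$. The two bounds together give
$$B-\frac{w(P)}m\le T_r+\frac{(\mu+t-B+1)^+}{\mu}\le T_r+\Big(1-\frac{B-1-t}{\min\{b,K-1-t\}}\Big)^+.$$
The last expression is nondecreasing in $t$ because $B\le K$. This proves (15).

Now give every relay a rate $r\ge1/B$, and give the group $[K]$ one zero-sum key of rate $z$. Suppose $z+r(B-\lambda)\ge1$. Every allowed coalition containing the server then has
$$\Delta_C(P)=m-mz-rw(P)\le0.$$

Suppose instead that $C$ omits the server. Let $C'$ be $C$ with the server added, and let $P'$ be the partition induced on $\mathcal S'=\mathcal S\setminus\{0\}$. If the server shares its block with a user, then $\Delta_C(P)\le\Delta_{C'}(P')\le0$. If it is alone, then
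$$\Delta_C(P)=\Delta_{C'}(P')+1-r\,|\mathcal N(\mathcal S')\setminus\mathcal R|\le0,$$
because (13) gives $|\mathcal N(\mathcal S')|\ge\min\{K,K-T_u+B-1\}\ge B+T_r$.

So the scheme of Theorem 1 is secure. Take $(r,z)=(1/B,\lambda/B)$ for (a), and $z=0$ for (c).

**Part (b).** Take $r=1/B$ and let $z$ be the claimed value of $R_Z^*$. Inequality (16) with $a=0$, together with $w(P)\ge0$, handles the server.

Consider relay $i$ with at most $T$ users, and a partition with $m$ blocks besides the server's. Each of these blocks meets at least $B-1$ honest relays, so the relays contribute at least $m(B-1)/B$ to the sum in (1). If the server's block contains a user, the key contributes at least $m/B$. Otherwise the key contributes at least $(m-1)/B$. In that case some honest user is not linked to $i$, since $K-T>B$, and its block supplies the missing $1/B$.

**Reducing the source key.** In (a) and (b) the scheme uses no coins. Hence $O_C=\mathbf M_CW+\mathbf M'_CZ$ for some linear maps, where $W=W_{[K]}$ and $Z$ is uniform on the space $\mathcal Z$ of zero-sum keys. The rank of $\mathbf M'_C$ on $\mathcal Z$ is $H(O_C\mid W)$.

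Let $\sigma$ be the largest of these ranks over the required coalitions. For a linear map $\mathbf G:\mathbb F^\sigma\to\mathcal Z$, each condition $\operatorname{im}(\mathbf M'_C\mathbf G)=\mathbf M'_C\mathcal Z$ holds outside the zero set of a nonzero polynomial in $\mathbf G$ of degree at most $\sigma$. For large $\mathbb F$, one $\mathbf G$ satisfies them all. Replace $Z$ by $\mathbf GZ_\Sigma$, with $Z_\Sigma$ uniform on $\mathbb F^\sigma$. This preserves correctness and the law of each pair $(W,O_C)$.

It remains to bound $\sigma$, and it suffices to consider maximal coalitions. Security gives $H(O_C\mid W)=H(O_C)-H(W_{\mathcal T})$. In (a), the observation is determined by $T_u$ inputs, $T_u$ keys, $T_rB$ first-hop messages and $K-T_r$ second-hop messages. Also $H(W_{\mathcal T})=(T_u+1)L$. Therefore
$$\sigma\le(T_u\lambda+T_rB+K-T_r-B)L/B,$$
which is (7). In (b) with $T\le B-1$, the same count gives $(T+K-B)L/B$ for the server and $(T+B)L/B$ for a relay. ∎

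## VI. Converse: Lower Bounds on Leakage and Key Rates

For random variables $\Phi=(\Phi_0,\dots,\Phi_m)$ and $E$, the conditional dual total correlation is
$$J(\Phi\mid E)=H(\Phi\mid E)-\sum_jH(\Phi_j\mid\Phi_{-j},E),$$
where $\Phi_{-j}$ omits $\Phi_j$. It is additive over independent collections of variables.

**Lemma 5.**

1. *$J(\Phi\mid E)\le H(\Phi_{-j}\mid E)$ for every $j$.*
2. *Replacing $\Phi_j$ by a function of $(\Phi_j,E)$ does not increase $J$.*
3. *Let $M$ be a function of $E$ and of $n\ge1$ of the $\Phi_j$. Appending $M$ to $E$, or to one of those $n$ variables, increases $J$ by at most $(n-1)H(M)$.*

*Proof.* Write $J=H(\Phi_{-j}\mid E)-\sum_{l\ne j}H(\Phi_l\mid\Phi_{-l},E)$. This gives part 1. It also gives part 2, since $\Phi_j$ now occurs only in the conditioning of subtracted terms.

Appending $M$ to $E$ changes $J$ by $\sum_lH(M\mid\Phi_{-l},E)-H(M\mid E)$. Appending it to $\Phi_j$ changes $J$ by $\sum_{l\ne j}H(M\mid\Phi_{-l},E)$. Each summand is at most $H(M\mid E)$, and vanishes unless $l$ is one of the $n$ indices. This gives part 3. ∎

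**Lemma 6.** *Consider a correct protocol with any key distribution. Let $P=\{\mathcal A_0,\dots,\mathcal A_m\}$ partition $\mathcal S$, and put $\bar W_j=\sum_{v\in\mathcal A_j}W_v$. Then*
$$I(\bar W_1,\dots,\bar W_m;O_C\mid W_{\mathcal T})\ge mL-\sum_{i\in[N]\setminus\mathcal R}L_i(|P(i)|-1)^+-J(Z_{\mathcal A_0},\dots,Z_{\mathcal A_m}\mid Z_{\mathcal T}).$$

*Proof.* Assign the coins of each honest relay to a block that it meets, or to $\mathcal A_0$ if it meets none. Initially, let $\Phi_j$ hold the inputs, keys and coins of the parties in $\mathcal A_j$, along with the assigned coins. Let $E$ hold the coalition's inputs, keys and coins. The server has no input, so $W_0$ is not included. By independence, $J(\Phi\mid E)$ starts at the key term in the statement.

Process the messages in order:

- Append to $E$ each message from an honest node to the coalition.
- Append to $\Phi_j$ each message from an honest relay to a party in $\mathcal A_j$.
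- Append no other message.

By induction, $E$ determines all that the coalition knows, and $(\Phi_j,E)$ determines all that the parties of $\mathcal A_j$ know. Also, $E$ and $\max\{1,|P(i)|\}$ of the $\Phi_j$ determine all that an honest relay $i$ knows.

By part 3 of Lemma 5, messages sent by parties never increase $J$. The messages of an honest relay $i$ increase it by at most $L_i(|P(i)|-1)^+$ in total.

At the end, $E$ is equivalent to $O_C$. By correctness, $\bar W_j$ is a function of $(\Phi_j,E)$, and $W_{\mathcal T}$ is a function of $E$. Since $\sum_j\bar W_j=-\sum_{v\in\mathcal T}W_v$, each $\bar W_j$ is determined by $E$ and the others. Part 2 of Lemma 5 now gives
$$J(\Phi\mid E)\ge J(\bar W_0,\dots,\bar W_m\mid E)=H(\bar W_1,\dots,\bar W_m\mid O_C).$$
The lemma follows because $H(\bar W_1,\dots,\bar W_m\mid W_{\mathcal T})=mL$. ∎

### A. Lower Bound on Leakage

A correct protocol stays correct when its keys are fixed to any possible value. Apply Lemma 6 to the resulting protocol, with the empty coalition and $P=\{\mathcal V\setminus\{k\},\{k\}\}$. This gives $0\ge L-\sum_{i\in\mathcal B_k}L_i$, which is (3).

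Next, consider a key group $e$ with $g\ge1$ honest members, of which $g_j$ lie in $\mathcal A_j$. Given $Z_{\mathcal T}$, their keys are uniform subject to a known sum. The group therefore contributes
$$(g-1)L_e-\sum_{j:\,g_j\ge1}(g_j-1)L_e=(|P(e)|-1)L_e$$
to the key term. Hence the right side of Lemma 6 equals $L\Delta_C(P)$.

If $\mathcal A_0\supseteq\mathcal S\setminus\mathcal Q$, then $\bar W_1,\dots,\bar W_m$ are functions of $W_{\mathcal Q}$. So $\ell(C,\mathcal Q)\ge\Delta_C(P)$, and Theorem 1 is proved. ∎

### B. Lower Bound on Individual Key Rates

In the dealer model, security against $C$ makes the left side of Lemma 6 zero. Part 1 of Lemma 5 gives
$$H(Z_{\mathcal S\setminus\mathcal A}\mid Z_{\mathcal T})\ge L\,\Delta_C(P)\quad\text{for every }\mathcal A\in P.\tag{17}$$
This implies (4) and completes the proof of Theorem 2. ∎

### C. Lower Bounds for the Cyclic Association

Here $\mathcal U_i=[i-B+1:i]$ and $r_i=1/B$. Let the server be in the coalition. Let $P$ consist of the singletons of a set $\mathcal Q\subsetneq\mathcal S$ and the block $\mathcal S\setminus\mathcal Q$. Counting the $B|\mathcal Q|$ links that leave $\mathcal Q$ gives
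$$B\Delta_C(P)=B|\mathcal Q|-w(P)=\sum_{i\in\mathcal R}|\mathcal U_i\cap\mathcal Q|+\big|\{i\notin\mathcal R:\ \emptyset\ne\mathcal U_i\cap\mathcal S\subseteq\mathcal Q\}\big|.\tag{18}$$

**Individual key in (a), and part (c).** If $T_u\le B-1$, take $\mathcal Q=[m^*]$. Let the users $[1-T_u:0]$ and the relays $[m^*+1:m^*+T_r]$ collude. Each of these relays is linked to all of $\mathcal Q$, and the last term of (18) counts the relays $[B-T_u:m^*]$. So (18) is at least $m^*\lambda$.

If $T_u\ge B-1$, take $\mathcal Q=\{1\}$ and $j=\lambda-T_r$. Let the relays $[j+1:j+T_r]$ collude with the $j+B-2\le T_u$ users $[2-B:j]\setminus\{1\}$. The last term of (18) counts the relays $[j]$, so (18) is at least $\lambda$.

In both cases an honest user remains outside $\mathcal Q$. Thus (17) gives $R_Z\ge\lambda/B$. These partitions also have $w(P)\le|\mathcal Q|(B-\lambda)$, so Theorem 1 gives the necessity in (c).

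**Source key in (a).** Let $\eta(n)$ be the average, over the $K$ rotations, of the joint entropy of $n$ consecutive keys. Its increments are nonincreasing, since conditioning reduces entropy. Rotating the first configuration above and using (17), we get
$$\eta(T_u+m^*)-\eta(T_u)\ge m^*\lambda L/B.$$
Each of the first $T_u$ increments is therefore at least $\lambda L/B$. So some arc of $T_u$ users has key entropy at least $T_u\lambda L/B$.

Let this arc collude with the server and with $T_r$ consecutive relays not linked to the arc. Such relays exist because $K-T_u\ge B+T_r-1$. Since $T_u<B$, every relay has an honest user. For the partition into singletons, (14) gives
$$w(P)=B|\mathcal S|-BT_r-(K-T_r),\qquad B\Delta_C(P)=K-B+T_r(B-1).\tag{19}$$
Now $H(Z_\Sigma)\ge H(Z_{\mathcal T})+H(Z_{\mathcal S}\mid Z_{\mathcal T})$, and (17) yields (7).

**Part (b).** Let relay $i$ collude with at most $T$ users, and let $\mathcal Q\subseteq\mathcal U_i$ be honest. Take the singletons of $\mathcal Q$ and one further block, which contains the server. This partition has deficiency $|\mathcal Q|/B$, so
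$$H(Z_{\mathcal Q}\mid Z_{\mathcal T})\ge|\mathcal Q|L/B.$$
With $|\mathcal Q|=1$, this gives $R_Z\ge1/B$. By the chain rule, any $T$ keys have entropy at least $TL/B$. Taking $\mathcal Q=\mathcal U_i$ and $T$ colluding users outside it then gives $R_{Z_\Sigma}\ge(B+T)/B$.

For $T\le B-1$, equation (19) with $T_r=0$ gives $R_{Z_\Sigma}\ge(K-B+T)/B$. For $T\ge B-1$, the second configuration above, with no colluding relay and $j=\min\{B,T-B+2\}$, gives $R_Z\ge j/B$. Theorem 3 is proved. ∎

## VII. Discussion: List Decoding and Field Size

The use of list decoding in Section V is forced. Consider $N>L$ relays that send one symbol each, and no keys. Run the construction (8) with the columns of an arbitrary matrix $\mathbf D\in\mathbb F^{L\times N}$ of rank $L$. Call an association *admissible* if some correct protocol with relay rates $1/L$ is secure against the server. By Theorem 1, this means that (3) holds and that $w(P)\ge(|P|-1)L$ for every partition $P$ of the users.

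**Theorem 4.** *Let $K\ge2$. The construction with matrix $\mathbf D$ is well defined and secure against the server on every admissible association with at most $K$ users if and only if $\mathbf D$ generates a code that is LD-MDS$(p-1)$ for all $2\le p\le K$.*

*Proof.* Suppose the code has this property. The case $p=2$ says that it is MDS, so (8) is solvable. By admissibility, the level sets of a nonconstant consistent tuple would violate (11). Lemma 1 therefore gives security.

Conversely, take a violation of (11) with the least $p\le K$. Associate $p$ users with the relays by $\mathcal U_i=\mathcal I_i$. By minimality, the left side of (11), restricted to a nonempty proper subset $\mathcal A$ of the codewords, is at most $(|\mathcal A|-1)L$. Apply (12) with $P'$ the partition into singletons. Every partition with at least two blocks then has
$$w(P)\ge(p-1)L-\sum_{\mathcal A\in P}(|\mathcal A|-1)L=(|P|-1)L.$$
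In particular, every user has at least $L$ relays, and the association is admissible. The $p$ codewords give a nonconstant consistent tuple. So either (8) is not always solvable, or the scheme leaks by Lemma 1. ∎

An $[N,L]$ code that is LD-MDS$(1)$ and LD-MDS$(2)$ requires $|\mathbb F|\ge\binom{N-2}{L-1}-1$ [19, Corollary 1.8]. Hence the matrices of Theorem 4 need a field this large already for three users. For perfect security, a small overhead removes the need for a large field.

**Proposition 1.** *In the zero-sum model, assume (3) and lengthen every edge from $L_e$ to $L_e+K-1$ symbols. Let $|\mathbb F|>\sum_e(L_e+K-1)$, and let the $\Theta_e$ be disjoint runs of consecutive powers of a primitive element $\gamma$. Then $\ell(C,\mathcal Q)=0$ whenever $\delta(C,\mathcal Q)=0$ for the original rates.*

The proof is in Appendix B. This scheme is explicit, and its rate overhead $(K-1)/L$ vanishes for long inputs.

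## VIII. Conclusion

With prescribed relay rates, and with zero-sum keys or none, the least possible leakage in HSA is a partition deficiency. One Reed–Solomon scheme attains it for every association, coalition and protected set. The same method gives individual key rates for an arbitrary dealer to within $1/h$, and exact key rates on the ring in the ranges of Theorem 3.

We have not optimized the first-hop rates on general associations. Nor have we determined the source key rate on general associations, or on the ring outside the stated ranges. Unreliable links and relays that deviate from the protocol also lie outside our model.

## Appendix A: Proof of Lemma 4

Every block has at least $b$ honest relays. If some block has $\mathcal N(\mathcal A)=[K]$, then (14) gives $w(P)\ge mb$ and we are done.

Otherwise, (13) gives $|\mathcal N(\mathcal A)\setminus\mathcal R|\ge|\mathcal A|+b-1$ for every block. Call a block *tight* if equality holds, and let $\tau$ be the number of tight blocks. By (14),
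$$w(P)\ge(K-t)+(m+1)b-\tau-(K-a)=mb+B-t-\tau.$$
Since $\tau\le m+1$, the first bound follows.

For the second bound, let $a\ge1$, so that $B\ge2$. It suffices to show that $\tau\le\max\{B-t,b+1\}$. We assume $\tau\ge\max\{2,B-t+1\}$ and prove $\tau\le b+1$.

Each tight block is an arc and is linked to every relay of $\mathcal R$. List these arcs cyclically as $\mathcal A_1,\dots,\mathcal A_\tau$, with sizes $\alpha_j$. Let $g_j\ge\alpha_{j-1}$ be the distance from the first element of $\mathcal A_{j-1}$ to that of $\mathcal A_j$, so that $\sum_jg_j=K$. Put $n=K-B$. Since $K\ge t+\sum_l\alpha_l$,
$$n\ge\sum_l\alpha_l-\tau+1\ge\alpha_{j-1}+\alpha_j-1\quad\text{for every }j.\tag{20}$$

The users not linked to relay $i$ form the arc $[i+1:i+n]$. Count the relays for which this arc contains $\mathcal A_j$ and starts after the first element of $\mathcal A_{j-1}$, up to and including that of $\mathcal A_j$. Their number is
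$$c_j=\min\{n-\alpha_j+1,\ g_j\},$$
and $c_j\ge\alpha_{j-1}$ by (20). These sets of relays are pairwise disjoint and avoid $\mathcal R$.

Hence $\sum_jc_j\le K-a<\sum_jg_j$, and so $c_j=n-\alpha_j+1$ for some $j$. For this $j$,
$$K-a\ge n-\alpha_j+1+\sum_{l\ne j}\alpha_{l-1}\ge n+\tau-1.$$
That is, $\tau\le B-a+1=b+1$. ∎

## Appendix B: Proof of Proposition 1

We follow the list-decoding argument of Chen and Zhang [20], which uses the folded Wronskian of Guruswami and Kopparty [21].

Assume $\mathcal Q\ne\mathcal S$, and merge $\mathcal S\setminus\mathcal Q$ into one vertex. If the scheme leaks, Lemma 1 gives a nonconstant consistent tuple on at most $K+1$ vertices. Let $f_{v_0},\dots,f_{v_s}$ be an affine basis of its entries, where $1\le s\le K$. Put $v$ in block $j$ if $j$ is the least index such that $f_v$ lies in the affine span of $f_{v_0},\dots,f_{v_j}$. This defines a partition $P$ with $s+1$ blocks.

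Entries taken from different blocks are affinely independent. Let $\mathcal G$ be the $s$-dimensional span of the differences of the entries. For each honest edge $e$, the space $\mathcal G$ therefore contains $(|P(e)|-1)^+$ independent polynomials that vanish on $\Theta_e$.

Choose a monic basis $g_1,\dots,g_s$ of $\mathcal G$ with distinct degrees, and put
$$\Omega(x)=\det\big[g_j(\gamma^{l-1}x)\big]_{j,l\in[s]}.$$
The coefficient of $x^{\sum_j\deg g_j}$ is a Vandermonde determinant in the elements $\gamma^{\deg g_j}$. These are distinct because $|\mathbb F|>L$. So $\Omega\ne0$ and $\deg\Omega<sL$.

If $\theta$ is among the first $L_e$ points of $\Theta_e$, then $\theta,\gamma\theta,\dots,\gamma^{s-1}\theta$ all lie in $\Theta_e$. After a change of basis of $\mathcal G$, which only rescales $\Omega$, at least $(|P(e)|-1)^+$ rows vanish at $x=\theta$. Counting roots with multiplicity gives
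$$\sum_{e\notin\mathcal R}L_e(|P(e)|-1)^+<sL.$$
Thus $\Delta_C(P)>0$, and so $\delta(C,\mathcal Q)>0$. ∎
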